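# Quantized Network Optimization With a Fixed Sampling Period: The Optimal Linear Rate and an Iterated-Logarithm Gain From Randomization

Claude

*Autonomous unpublished manuscript*

**Abstract—** This note determines how fast a network of diameter $D$ can minimize a sum of convex costs when each link carries $b$ bits per sampling period and local computation is free. The costs have Lipschitz gradients and compact sets of minimizers, the primal-dual map is metrically subregular with a bounded condition number, and the solution set has codimension at most $d$. For large $b$, we prove that the best almost-sure convergence factor $\Gamma$ per period satisfies $\Gamma^D\asymp b^{1/d}\sqrt{\ln\ln b}$. The constants depend on the dimension, the graph, and the condition bound, which must exceed a constant determined by the graph. Deterministic algorithms reach only $\Gamma^D\asymp b^{1/d}$. Thus, at a fixed sampling period, the minimum bandwidth is exponential in the convergence exponent, and randomization reduces it by an unbounded factor.

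**Index Terms—** Distributed convex optimization, linear convergence rate, lower bound, quantized communication, randomized algorithm.

## I. INTRODUCTION

Quantized distributed algorithms can converge linearly with finitely many bits per iteration [2], [3]. Chen, Liang, Li, and Cheng [1] obtained such a result under metric subregularity. They showed that an error $O(\gamma^{-t})$ is attainable with a bandwidth that is affine in $\ln\gamma$, and they left the minimum bandwidth undetermined. Their sampling period shrinks as $\gamma$ grows. We ask how far their bandwidth–rate relationship extends when the period is fixed.

The converse bounds in [4], [5], [6] rest on counting possible minimizers, and they permit a convergence factor exponential in the packet length. The multiround bounds in [7], [8] restrict the local operations. The closest work we know is that of Assadi, Karpov, and Zhang [9], who proved polynomial tradeoffs between rounds and bits for low-dimensional linear programs. Their upper and lower bounds have different exponents. None of these results gives the order of the optimal convergence factor.

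Our contributions, under the assumptions of Section II, are as follows.

1) We design a randomized algorithm with $\Gamma^D\ge c\,b^{1/d}\sqrt{\ln\ln b}$. It exploits Dorronsoro's theorem [12] that a Lipschitz map is nearly affine at most places and scales, and it passes the other scales by spending extra bits on randomly chosen cells.

2) We construct costs on which every randomized algorithm has $\Gamma^D\le C\,b^{1/d}\sqrt{\ln\ln b}$. The construction is a form of pointer chasing [10] in which each pointer table is rough at about $\ln\ln b$ consecutive scales.

3) We deduce the order of the minimum bandwidth, and show that the shrinking period in [1] is necessary. As a baseline, we obtain the deterministic order $b^{1/d}$ by adapting standard round elimination [11].

Section II formulates the problem. Section III gives the algorithm and the main theorems. Section IV constructs the example that proves the converse, and Section V concludes.

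*Notations:* $\|\cdot\|$ is the Euclidean norm, and $B(x,r)$ is a closed ball. A *cube of level* $l\ge0$ is a half-open dyadic cube of side $2^{-l}$. For a map $G$, $G^{(l)}(x)$ is its average over $x+2^{-l}[-\frac12,\frac12]^d$. Information is measured in nats. The positive constants $c,C$ may change from line to line. They depend only on the dimension, the graph, and the condition bound $\chi$, and $\asymp$ means equality up to such constants.

## II. PROBLEM FORMULATION

The $N\ge2$ agents of a connected undirected graph $\mathcal G$ of diameter $D$ solve

$$\min_{x\in\mathbb R^n} f(x),\qquad f(x)=\sum_{i=1}^N f_i(x).\tag{1}$$

Only agent $i$ knows $f_i$. Let $X^*$ be the solution set and $f^*$ the optimal value. Let $\mathbf L$ be the Kronecker product of the Laplacian with $I_n$, and put $\mathbf f(\mathbf x)=\sum_i f_i(x_i)$. The primal-dual map is

$$F(\mathbf x,\lambda)=[\nabla\mathbf f(\mathbf x)+\mathbf L\mathbf x+\mathbf L\lambda;\ -\mathbf L\mathbf x],$$

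and its zero set is $Z^*$. We use the assumptions of [1].

*Assumption 1:* Each $f_i$ is convex with an $m_{f_i}$-Lipschitz gradient. Put $m_f=\sum_i m_{f_i}$.

*Assumption 2:* For some $\kappa>0$, $\operatorname{dist}(z,Z^*)\le\kappa\|F(z)\|$ on an open set containing $Z^*$.

*Assumption 3:* Each $f_i$ has a nonempty compact set of minimizers.

For $1\le d\le n$ and $\chi\ge1$, let $\mathcal F(d,\chi)$ be the class of problems satisfying Assumptions 1–3 with $\kappa m_f\le\chi$ and $\dim X^*\ge n-d$. The next lemma is proved in Appendix A.

**Lemma 1:** Let Assumptions 1 and 3 hold. Then $X^*$ is nonempty and compact, and the following are true.

i) Assumption 2 implies $f(x)-f^*\ge\operatorname{dist}(x,X^*)^2/(2\kappa^2m_f)$ near $X^*$.

ii) If all $m_{f_i}\le2$ and $\operatorname{dist}(x,X^*)\le\|\nabla f(x)\|$ for all $x$, then Assumption 2 holds with $\kappa m_f\le\chi_0$, where $\chi_0\ge1$ depends only on $\mathcal G$.

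At each instant $kT$, $k\ge1$, every agent sends $b$ bits to each neighbor, so the bandwidth is $b/T$. A packet is any Borel function of the sender's cost, the packets it received earlier, and a shared random seed. The estimate $x_i(k)$ may also use the packets received at $kT$. Costs carry the topology of locally uniform convergence. The agents know $\mathcal G,n,d,\chi$, and $b$.

An algorithm *attains the factor* $\Gamma>1$ if, for every problem in $\mathcal F(d,\chi)$, there is almost surely an $x^*\in X^*$ such that

$$\sup_k\ \Gamma^k\|x_i(k)-x^*\|<\infty\quad\text{for all } i.$$

Let $\Gamma_{\rm rand}(b)$ be the supremum of the attainable factors. Let $\Gamma_{\rm det}(b)$ be the same supremum over algorithms that ignore the seed.

## III. MAIN RESULT

We first design an algorithm for a normalized problem and then explain how the agents find the normalization. The convergence and bandwidth analyses follow.

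### A. Algorithm Design

In the *normalized problem*, agent $i$ holds the gradient $G_i:\mathbb R^d\to\mathbb R^d$ of a convex function, and the Lipschitz constants sum to at most $1$. The map $G=\sum_iG_i$ has a zero $x^*$ with $\|x^*\|\le1$, and

$$\langle G(x),x-x^*\rangle\ge\mu\|x-x^*\|^2\quad\text{on }B(x^*,4\Lambda_2).\tag{2}$$

Here $\mu\in(0,1]$ is known, and $\Lambda_2$ is defined below. Put $\Lambda_1=10N\sqrt d/\mu$. The following lemma, proved in Appendix B, supplies the encoder.

**Lemma 2:** There is a constant $C_1$ such that agent $i$ can assign to each cube $Q$, of level $l$, a number $\alpha_i(Q)\in(0,C_1]$ and an affine map $A_{i,Q}$ with these properties.

i) For $l\ge1$, the pair $(\alpha_i(Q),A_{i,Q})$ is determined by the pair of the parent cube and a codeword of $C_1$ bits. For $l=0$, it lies in a fixed countable set.

ii) If $\operatorname{dist}(x,Q)\le\Lambda_12^{-l}$ and $l'\in\{l,l+1\}$, then $\|G_i^{(l')}(x)-A_{i,Q}(x)\|\le\alpha_i(Q)2^{-l}$.

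iii) For every cube $Q_0$ and integer $p\ge1$, the mean over $x\in Q_0$ of $\big(\sum_{Q:\,x\in Q\subseteq Q_0}\alpha_i(Q)^2\big)^p$ is at most $p!\,C_1^p$.

Put $C_2=N(C_1+\sqrt d)$ and $\Lambda_2=(\Lambda_1+2C_2)/\mu$. A *hypothesis* is a pair $(x,s)$ consisting of a point and a level. It is *true* if $\|x-x^*\|\le\Lambda_12^{-s}$. It is *accepted* if

$$\Big\|\sum_iA_{i,Q}(x)\Big\|\le(\Lambda_1+C_2)2^{-s},$$

where $Q$ is the level-$s$ cube containing $x$. By Lemma 2 ii), this sum is within $C_22^{-s}$ of $G(x)$. Hence, for $x\in B(x^*,4\Lambda_2)$,

$$\text{true}\ \Rightarrow\ \text{accepted}\ \Rightarrow\ \|x-x^*\|\le\Lambda_22^{-s}.\tag{3}$$

Choose a large integer $m$, and set

$$g=\lfloor\tfrac12\log_2\log_2m\rfloor,\qquad P=\lfloor m/g\rfloor .$$

A *stage* lasts $D$ periods, and an *epoch* lasts $P$ stages. In the first stage of each epoch, the offset $\omega$ is drawn uniformly from $\{0,\dots,g-1\}$. In the other stages, $\omega=0$. All random draws are independent. The agents keep a common list of hypotheses, initially $\{(0,0)\}$. Each stage has two steps.

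*1) Quantized Communication Step:* For each listed $(x,s)$, put $j=s+m-\omega$. Let $Q_1,\dots,Q_M$ be the level-$j$ cubes meeting $B(x,2\Lambda_22^{-s})$, in uniformly random order. For $Q=Q_a$, define

$$r(Q)=\Big\lfloor\frac{\log_2(M/a)}{4d}\Big\rfloor,\qquad e_i(Q)=\lceil2\log_2(1+E_i(Q))\rceil,\qquad l_i(Q)=j+e_i(Q)+r(Q).$$

Here $E_i(Q)$ is the sum of $\alpha_i(Q')^2$ over the cubes $Q'\supseteq Q$ of level at least $j-m$.

Agent $i$ sends, from coarse to fine, the codewords of the cubes $Q_a$, of their ancestors, and of their descendants down to level $l_i(Q_a)$. Codewords sent before are omitted. Every packet has one slot per agent, so flooding delivers all messages within the stage.

*2) State Update Step:* The agents select the first accepted listed hypothesis $(x,s)$ of largest level, and take $x$ as their estimate. Among its cubes $Q_a$, they *retain* those whose center forms an accepted hypothesis with level $j$.

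For a retained $Q$ and $y\in Q$, let $Q^i(y)$ be the cube of level $l_i(Q)$ containing $y$. The agents choose $x_Q\in Q$ that minimizes, to within $2^{-j-g}$, the score

$$S(y)=\Big\|\sum_iA_{i,Q^i(y)}(y)\Big\|+\sum_i\alpha_i(Q^i(y))\,2^{-l_i(Q)}.$$

The new list consists of $(x_Q,j)$ and $(x_Q,j+g)$ for all retained $Q$.

### B. Distributed Search for Key Parameters

We now reduce (1) to the normalized problem. Let $X^*$ have dimension $n-d'$, where $d'\le d$, and let $V$ be the direction space of its affine hull. Apply the Cauchy–Binet formula to an orthonormal basis of $V$. It gives a set $I$ of $n-d'$ coordinates with $\|v_I\|\ge2^{-n/2}\|v\|$ on $V$.

The projection of $X^*$ to these coordinates has interior, so some $x^*\in X^*$ has rational $x^*_I$. If $w_I=0$ and $v\in V$, then $\|v\|\le2^{n/2}\|w-v\|$. Therefore

$$\operatorname{dist}(x,X^*)\ge c_n\|x-x^*\|\quad\text{whenever }x_I=x_I^*,\qquad c_n=(1+2^{n/2})^{-1}.$$

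Parametrize this slice as $x_0+\varrho Jy$, where $J$ embeds $\mathbb R^{d'}$ into the coordinates outside $I$. Let $G_i$ be the gradient of $y\mapsto f_i(x_0+\varrho Jy)/(\hat m\varrho^2)$. Take rational $\hat m\in[m_f,2m_f]$, a small rational $\varrho$, and a rational $x_0$ in the slice within $\varrho$ of $x^*$. By Lemma 1 and convexity, this is a normalized problem with $\mu=c_n^2/(4\chi^2)$. If $d'=0$, the estimate is simply $x_0$.

A *guess* specifies $d',J,x_0,\varrho,\hat m$, the encoder pairs of the level-$0$ cubes meeting $B(0,2\Lambda_2)$, and an integer $\Lambda$. There are countably many guesses. The agents try them in an order that repeats each one infinitely often, always with fresh randomness.

Let $x^k\in\mathbb R^n$ be the estimate after $k$ stages of the current guess, and let $\gamma_0>1$ be a target factor. The guess is abandoned in any of three cases.

i) An instruction cannot be carried out, a guessed pair is wrong, or a message overflows its slot. A one-bit flag reports this.

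ii) $\|x^{k+1}-x^k\|>\Lambda\gamma_0^{-k}$.

iii) An audit fails. In an audit begun after stage $k$, each agent uses one bit per stage to send a prefix-free description of a rational vector within $1/k$ of $\nabla f_i(x^k)$. The audit fails if the sum of these vectors has norm above $\Lambda/k$. Audits run one after another.

### C. Convergence Analysis

**Theorem 1:** On $\mathcal F(d,\chi)$, for all sufficiently large $b$,

$$\Gamma_{\rm rand}(b)^D\ge c\,b^{1/d}\sqrt{\ln\ln b},\qquad \Gamma_{\rm det}(b)^D\ge c\,b^{1/d}.$$

*Proof:* Steps 1–4 concern the normalized problem. We write them for dimension $d$; smaller dimensions use the same $m$ and $g$. Let $Q_l^*$ be the level-$l$ cube containing $x^*$.

*Step 1: Packets of $C2^{dm}$ bits suffice.* Suppose the list contains a true hypothesis, as it does initially. By (3), the selected ball contains $B(x^*,\Lambda_22^{-s})$. Thus $Q_j^*$ is retained, and $(x_{Q_j^*},j)$ is true.

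All retained centers are within $\Lambda_22^{-j}$ of $x^*$. Hence the new list has at most $C$ entries and, for large $m$, its balls lie inside the selected ball. In particular, (3) applies to every tested point.

Each listed hypothesis needs at most $C(g+2^{dm})$ new codewords down to its level $j$. The number of descendants is at most

$$2\sum_a2^{d(e_i(Q_a)+r(Q_a))}\le\sum_a2^{2de_i(Q_a)}+\sum_a(M/a)^{1/2}\le C2^{dm}.$$

The last inequality uses Lemma 2 iii), with $p=4d$, on the at most $C$ cubes of level $\max\{0,j-m\}$ that meet the ball.

*Step 2: A condition for gaining $g$ levels.* Put

$$\tau_{i,l}=\sum_{l'\ge l}\alpha_i(Q^*_{l'})2^{-l'}.$$

Define the *price* $r_j^*$ as the least integer $r\ge0$ such that $\tau_{i,\,j+e_i(Q_j^*)+r}\le2^{-j-g}$ for all $i$. Prices depend on the problem but not on the seed, and $r_j^*\le g+C$.

We claim that $r(Q_j^*)\ge r_j^*$ makes $(x_{Q_j^*},j+g)$ true. Write $\varepsilon=2^{-j-g}$, $l_i=l_i(Q_j^*)$, and $\widehat G=\sum_iG_i^{(l_i)}$. The map $\widehat G$ is monotone, and $\|\widehat G\|\le S$ on $Q_j^*$.

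If $l_i<j+g$, telescope the averages of $G_i$ from level $l_i$ to level $j+g$ using Lemma 2 ii). Averages of level at least $j+g$ are within $\sqrt d\,\varepsilon$ of $G_i$. It follows that

$$\|\widehat G-G\|\le N(2+\sqrt d)\varepsilon\quad\text{on }B(x^*,\Lambda_1\varepsilon).$$

Hence $S(x^*)\le N(4+\sqrt d)\varepsilon$, and $\hat x=x_{Q_j^*}$ satisfies $\|\widehat G(\hat x)\|\le N(5+\sqrt d)\varepsilon$.

Suppose $\|\hat x-x^*\|>\Lambda_1\varepsilon$, and let $w$ be the unit vector from $x^*$ toward $\hat x$. Monotonicity and (2) give

$$\langle\widehat G(\hat x),w\rangle\ge\langle\widehat G(x^*+\Lambda_1\varepsilon w),w\rangle\ge\big(\mu\Lambda_1-N(2+\sqrt d)\big)\varepsilon>N(5+\sqrt d)\varepsilon.$$

This contradiction proves the claim.

Call a stage a *failure* if the next selected level is $j$ rather than $j+g$. The selected hypothesis does not depend on the current random orderings, and $M\ge2^{d(m-g)}$. Given the past and $\omega$, and for large $m$, we obtain

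$$\Pr(\text{no failure})\ge\lfloor M2^{-4dr_j^*}\rfloor/M\ge2^{-5dr_j^*}.\tag{4}$$

*Step 3: Prices have a small sum.* We show that, for every $j_0\ge0$,

$$\sum_{j=j_0}^{j_0+m}r_j^*\le C4^g.\tag{5}$$

Fix $i$, and abbreviate $\alpha_l=\alpha_i(Q_l^*)$, $E_j=E_i(Q_j^*)$, and $e_j=e_i(Q_j^*)$. Put $v_j=\sum_{l\ge j}\alpha_l^22^{j-l}$. By Cauchy–Schwarz, $\tau_{i,l}^2\le2^{1-l-j}v_j$ for $l\ge j$. The number of integers $r\ge0$ for which agent $i$ violates the price condition is therefore at most

$$\sum_{r\ge0}4^{j+g}\tau_{i,j+e_j+r}^2\le\frac{4^{g+1}v_j}{(1+E_j)^2}.$$

For $j_0\le j\le j_0+m$, the partial sums $V_j=v_{j_0}+\dots+v_j$ satisfy $V_j\le2E_j+2C_1^2$. Also, $\sum_jv_j/(1+V_j)^2\le1$ by telescoping. Summing over $j$ and $i$ proves (5).

*Step 4: Failures are rare.* Condition on the history before an epoch, and let $s$ be its first selected level. If $a$ failures precede stage $k\in\{0,\dots,P-1\}$ of the epoch, that stage has

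$$j=s+m+k(m+g)-\omega-ag,\tag{6}$$

where $\omega$ is the offset of the epoch. For fixed $(\omega,a)$ with $0\le a<P$, call these $P$ levels a *line*.

Since $\omega+ag<m$, distinct triples $(\omega,a,k)$ give distinct levels. By (5), the total price of all lines is at most $CP4^g\le CP\log_2m$. Call a line *heavy* if its total price exceeds $(\log_2m)/(20d)$, and *light* otherwise. There are at most $CP$ heavy lines. On average, at most $CP/g$ of them have the drawn offset.

A failure moves the algorithm to the next line, so each line has at most one failure. On entering a light line, the algorithm finishes the epoch without another failure with conditional probability at least $m^{-1/4}$, by (4). Light lines thus contribute at most $m^{1/4}$ expected failures.

The expected number of levels lost in the epoch, including the offset, is at most

$$g+g\,(CP/g+m^{1/4})\le C_3P.$$

The loss per epoch is bounded. The strong law for martingale differences now shows that the selected levels $s_k$ satisfy

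$$\liminf_{k\to\infty}s_k/k\ge m+g-C_3\quad\text{almost surely}.\tag{7}$$

*Step 5: The search ends.* Take $\gamma_0=2^{m+g-C_3-1}$. For a correct normalization, (3) and (7) give $\sup_k\gamma_0^k\|x^k-x^*\|<\infty$ almost surely. With $\Lambda$ large enough, this guess is kept forever with probability at least $1/2$. Almost surely, therefore, some guess is kept forever.

For any such guess, test ii) makes $x^k$ converge at the rate $\gamma_0^{-k}$. Test iii) makes $\nabla f$ vanish at the limit. The algorithm thus attains $\gamma_0^{1/D}$.

Take the largest $m$ allowed by Step 1. Then $2^m\asymp b^{1/d}$ and $2^g\asymp\sqrt{\ln\ln b}$, which proves the first bound. For the second, set $\omega=r=0$ and list only the hypotheses $(x_Q,j)$. Every stage then gains $m$ levels, and Step 5 applies with $\gamma_0=2^m$. ∎

### D. Bandwidth Analysis

**Theorem 2:** On $\mathcal F(d,\chi)$ with $\chi\ge\chi_0$, the following hold for all sufficiently large $b$.

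i) $\Gamma_{\rm rand}(b)^D\le C\,b^{1/d}\sqrt{\ln\ln b}$.

ii) $\Gamma_{\rm det}(b)^D\le C\,b^{1/d}$.

For $d=n$, both bounds hold even if every cost is strongly convex with condition number at most $3$.

The proof is in Section IV. An error $O(\gamma^{-t})$ corresponds to $\Gamma=\gamma^T$, so inverting Theorems 1 and 2 gives the minimum bandwidth.

**Corollary 1:** Let $\chi\ge\chi_0$. As $\gamma^T\to\infty$, the least bandwidths that give an almost-sure error $O(\gamma^{-t})$ on $\mathcal F(d,\chi)$ satisfy

$$\mathcal B_{\rm rand}\asymp\frac{\gamma^{dDT}}{T\,(\ln\ln\gamma^T)^{d/2}},\qquad \mathcal B_{\rm det}\asymp\frac{\gamma^{dDT}}{T}.$$

*Remark 1:* A bandwidth $O(\ln\gamma)$, as in [1], means $b=O(\ln\Gamma)$. Theorem 2 then forces $\Gamma$ to be bounded. Every scheme with such a bandwidth on this class must therefore have $T=O(1/\ln\gamma)$.

## IV. EXAMPLE

### A. Costs That Encode Pointers

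Let $\mathsf A$ and $\mathsf B$ be agents at distance $D$. Fix $h>0$, $L\ge1$, and $H\ge L^2$, and put $\mathcal Z=h\mathbb Z^d\cap B(0,L)$. A *table* is a pair of maps $\phi:\mathcal Z\to[-L^2,L^2]$ and $\Theta:\mathcal Z\to\mathcal Z$ with

$$\|\Theta(z')-\Theta(z)\|\le H\|z'-z\|,\qquad|\phi(z')-\phi(z)-\langle\Theta(z),z'-z\rangle|\le H\|z'-z\|^2.\tag{8}$$

Attach a table to every finite word over $\mathcal Z$. Words of even length belong to $\mathsf A$, and the others to $\mathsf B$. Define *pointers* by

$$z_0=0,\qquad z_k=\Theta_k(z_{k-1}),$$

where $X_k=(\phi_k,\Theta_k)$ is the table at the word $(z_0,\dots,z_{k-2})$. Thus $\mathsf A$ owns $X_k$ and $z_k$ for odd $k$. The next lemma is proved in Appendix C.

**Lemma 3:** There is $c_0\in(0,1/2]$, depending only on $d$, with the following property. Let $\delta=c_0/H$ and $h\ge8L\delta^2$. Then every family of tables defines a problem in $\mathcal F(d,\chi_0)$ such that:

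i) the costs of $\mathsf A$ and $\mathsf B$ are Borel functions of their own tables, and the other costs are fixed;

ii) from its own tables and an estimate, either agent can form predictions of the other's pointers, which are correct up to index $k$ whenever the estimate is at distance less than $h\delta^k/5$ from $X^*$;

iii) for $d=n$, every cost is strongly convex with condition number at most $3$.

Fix an algorithm and its seed. We use a standard simulation argument; compare [14]. By induction on $k$, the packets sent at instant $k$ by an agent $w\ne\mathsf B$ are determined by the cost of $\mathsf A$ and the packets sent by $\mathsf B$ up to instant $k-\operatorname{dist}_{\mathcal G}(w,\mathsf B)$. The same holds with $\mathsf A$ and $\mathsf B$ exchanged.

Let *block* $j$ of an agent consist of its packets at instants $(j-1)D+1,\dots,jD$. For each of the two agents, block $j$ is determined by its tables and the other's first $j-1$ blocks. Its estimate at instant $jD$ is determined by its tables and the other's first $j$ blocks. Two blocks contain at most $\beta=2NDb$ bits.

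### B. Random Tables

Let $K=C_*\beta$, where the constant $C_*$ is chosen below. Put

$$R=(\ln K)^4,\qquad t=\lceil2\log_2R\rceil .$$

For functions on $h\mathbb Z^d$, write $\|p\|_q=(h^d\sum_y|p(y)|^q)^{1/q}$. Densities are taken with respect to the same measure. The next lemma, proved in Appendix D, limits how much a short message can concentrate the next pointer.

**Lemma 4:** For large $K$, there is a random table $X=(\phi,\Theta)$ with

$$L^2\le H\le CK^{1/d}\sqrt t,\qquad h=8L\delta^2,\qquad h^d\le CK^{-2}$$

and the following property. Let $M$ be any $\beta$-bit message jointly distributed with $X$, and put $p_z(a,y)=h^{-d}\Pr(M=a,\Theta(z)=y)$. Then $p_z\le p_z'+p_z''$ for nonnegative functions satisfying

$$\sum_a\|p_z'(a,\cdot)\|_{4/3}\le C\big(1+Y(z)^{1/4}\big),\qquad\sum_a\|p_z''(a,\cdot)\|_1\le CR^{-1/2}Y(z)^{1/4}.$$

Here $Y\ge0$ and $\|Y\|_1\le C\beta/K$, and $Y=0$ if $M$ is constant. The constants depend only on $d$.

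### C. Proof of Theorem 2

We prove part i) here and part ii) in Appendix E. Draw all tables independently as in Lemma 4.

We reveal information in steps $k=1,2,\dots$. The history before step $k$ is

$$\mathcal H_k=(X_1,\dots,X_{k-2},M_1,\dots,M_{k-1}).$$

Let $\rho_k$ be the conditional density of $z_{k-1}$ given $\mathcal H_k$. Step $k$ first reveals $X_{k-1}$, where $X_0$ is empty. The step is *paid* if $\rho_k(z_{k-1})\le R$, and *free* otherwise.

In a paid step, $M_k$ consists of the unrevealed blocks of the owner of $X_k$, up to one more than the number of revealed blocks of the other agent. In a free step, $M_k$ is empty.

The two block counts never differ by more than one, so $M_k$ has at most $\beta$ bits. A paid step that follows a paid step raises the larger count by one. After $k$ steps of which $a$ are free, each agent has therefore revealed at least

$$k-2-2a\quad\text{blocks}.\tag{9}$$

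Each revealed item is a function of one agent's tables and earlier items. The two agents' families of tables thus remain conditionally independent. Below, $M$ denotes the message that step $k$ would reveal if it were paid. Given $\mathcal H_k$, the table $X_{k-1}$ is independent of $M$ and of the tables of the owner of $X_k$, taken together.

*Step 1: Little is known about a table before its step.* Put $\iota_k=I(X_k;\mathcal H_k)$. Let $\mathcal T_k$ consist of the tables of the owner of $X_k$ at words extending $(z_0,\dots,z_{k-2})$, indexed by suffix. Put $W_k=I(\mathcal T_k;\mathcal H_k)$. We claim that

$$W_{k+2}\le W_k-\iota_k+Rh^d\beta.\tag{10}$$

The family $\mathcal T_k$ consists of $X_k$ and the subfamilies $\mathcal U_z$ whose next letter is $z$. Fix $\mathcal H_k$. All relative entropies below are with respect to the prior.

Let $w$ be the expected relative entropy of $(\mathcal U_z)_z$ given $X_k$. By the chain rule, $\mathbb Ew=W_k-\iota_k$. Let $w_z$ and $w_z'$ be the expected relative entropies of $\mathcal U_z$ given $X_k$ and given $(X_k,M)$, respectively. The prior is a product, so

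$$\sum_zw_z\le w,\qquad\sum_zw_z'\le w+\beta.$$

Let $\pi$ be the conditional probability that step $k$ is paid. Each paid value of $z_{k-1}$ has probability at most $\min\{\pi,Rh^d\}$. The family $\mathcal T_{k+2}$ is part of $\mathcal U_{z_{k-1}}$, and $M_{k+1}$ gives no further information about it. Hence

$$W_{k+2}\le\mathbb E\big[\min\{\pi,Rh^d\}(w+\beta)+(1-\pi)w\big],$$

which proves (10). Since $W_1=W_2=0$, summation gives, for every $\nu$,

$$\frac1\nu\sum_{k\le\nu}\iota_k\le Rh^d\beta\le CR/K.\tag{11}$$

*Step 2: Free steps are rare.* Put $a_k=\mathbb E\|\rho_k\mathbf 1_{\rho_k\le R}\|_{4/3}$, and let $\pi_k$ be the probability that step $k$ is free. For large $K$, step $1$ is free and $a_1=0$.

If a density satisfies $\rho\le\rho'+\rho''$ with $\rho',\rho''\ge0$, then

$$\|\rho\mathbf 1_{\rho\le R}\|_{4/3}\le\|\rho'\|_{4/3}+1+R^{1/3}\|\rho''\|_1,\qquad\|\rho\mathbf 1_{\rho>R}\|_1\le R^{-1/4}\|\rho'\|_{4/3}+\|\rho''\|_1.\tag{12}$$

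The first inequality uses $\|\min\{\rho'',R\}\|_{4/3}\le(R^{1/3}\|\rho''\|_1)^{3/4}$. The second is Hölder's inequality on the set $\{\rho>R\}$, whose measure is at most $1/R$.

Fix $\mathcal H_k$. Replace the conditional law of $X_k$ by its prior, keeping the channel from $X_k$ to $M$. By Pinsker's inequality, this changes the joint law by at most $\sqrt{\iota_k}$ in total variation, on average over $\mathcal H_k$.

Apply Lemma 4 with the message $M$ for paid values of $z_{k-1}$, and with a constant message for free values. Add the total variation error to $p''$. Hölder's inequality gives

$$\mathbb E\big[\mathbf 1_{\rm paid}\,Y(z_{k-1})^{1/4}\big]\le Ca_k(\beta/K)^{1/4}.$$

After division by the probability of each message, (12) applies to $\rho_{k+1}$. For $C_*$ large enough, we obtain

$$a_{k+1}\le C+\tfrac12a_k+R^{1/3}\sqrt{\iota_k},\qquad\pi_{k+1}\le CR^{-1/4}(1+a_k)+\sqrt{\iota_k}.$$

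By (11) and Cauchy–Schwarz, the averages of $\sqrt{\iota_k}$ are at most $C\sqrt{R/K}$. Thus the averages of $a_k$ are at most $C$, and

$$\sum_{k\le\nu}\pi_k\le1+C\nu/\ln K.\tag{13}$$

*Step 3: The estimate cannot run ahead.* Let $J$ be large, and put $\theta=C_4/\ln K\le1/8$. By (13) and Markov's inequality, a suitable constant $C_4$ ensures that at most $\theta J$ of the first $2J$ steps are free, with probability at least $3/4$.

Consider the odd integers $k\in[(1+3\theta)J,(1+8\theta)J]$. Their number lies between $2\theta J$ and $3\theta J$. Call $k$ a *hit* if the following three conditions hold:

- the first $J$ blocks of $\mathsf B$ belong to $\mathcal H_k$;
- step $k$ is paid;
- the prediction of $z_{k-1}$ formed from $x_{\mathsf A}(JD)$ is correct.

Given $\mathcal H_k$ and the first condition, the prediction is independent of $z_{k-1}$. Each $k$ is therefore a hit with probability at most $Rh^d$. The probability of at least $\theta J$ hits is at most $3Rh^d\le1/4$.

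Suppose that at most $\theta J$ steps are free and that

$$\operatorname{dist}(x_{\mathsf A}(JD),X^*)<h\delta^{(1+8\theta)J}/5.\tag{14}$$

Then (9) and Lemma 3 give at least $\theta J$ hits. Hence (14) has probability at most $1/2$ for every large $J$, uniformly in the seed.

If the algorithm attained a factor with $\Gamma^D>\delta^{-(1+8\theta)}$, the probability of (14) over the tables and the seed would tend to one. Therefore

$$\Gamma^D\le\delta^{-(1+8\theta)}\le CK^{1/d}\sqrt t\le C\,b^{1/d}\sqrt{\ln\ln b}.\qquad∎$$

## V. CONCLUSION

At a fixed sampling period, the optimal almost-sure factor on $\mathcal F(d,\chi)$, $\chi\ge\chi_0$, satisfies $\Gamma^D\asymp b^{1/d}\sqrt{\ln\ln b}$ for large $b$. The iterated logarithm is available only through randomization. The result is information-theoretic: we do not bound local computation or optimize the constants in $n$, $\mathcal G$, and $\chi$.

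## APPENDIX

### A. Proof of Lemma 1

A finite convex function with a nonempty compact set of minimizers is coercive. Hence $X^*$ is nonempty and compact.

i) Put $z(x)=[\mathbf 1\otimes x;\,-\mathbf L^\dagger\nabla\mathbf f(\mathbf 1\otimes x)]$. This map is continuous and sends $X^*$ into $Z^*$. Moreover,

$$\|F(z(x))\|=\|\nabla f(x)\|/\sqrt N,\qquad\operatorname{dist}(z(x),Z^*)\ge\sqrt N\operatorname{dist}(x,X^*).$$

Thus $\operatorname{dist}(x,X^*)\le\kappa\|\nabla f(x)\|$ near $X^*$. Now use $\|\nabla f\|^2\le2m_f(f-f^*)$.

ii) Here constants depend only on $\mathcal G$. Put $\varepsilon=\|F(\mathbf x,\lambda)\|$, and let $\bar x$ be the mean of the $x_i$. The second component of $F$ gives $\|\mathbf x-\mathbf 1\otimes\bar x\|\le C\varepsilon$. Summing the blocks of the first gives $\|\nabla f(\bar x)\|\le C\varepsilon$.

Hence $\|\mathbf x-\mathbf 1\otimes x^*\|\le C\varepsilon$ for some $x^*\in X^*$. The vector $\nabla\mathbf f(\mathbf 1\otimes x^*)+\mathbf L\lambda$ then has norm at most $C\varepsilon$ and lies in the range of $\mathbf L$. Moving $\lambda$ by at most $C\varepsilon$ makes it zero. ∎

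### B. Proof of Lemma 2

For $Q$ of level $l$, let $Q^+$ be its concentric dilate by $2\Lambda_1+2$. Put

$$\|u\|_Q=\frac{2^l}{|Q^+|}\int_{Q^+}\|u\|,\qquad\Omega(Q)=\min_{A\text{ affine}}\|G_i-A\|_Q .$$

Dorronsoro's theorem [12], in its standard dyadic form, states that every $1$-Lipschitz map satisfies

$$\sum_{Q\subseteq Q_0}\Omega(Q)^2|Q|\le C(d,\Lambda_1)\,|Q_0|\quad\text{for all cubes }Q_0.\tag{15}$$

At level $0$, let $a(Q)$ be a fixed power of two that bounds all values of $\Omega$. For $Q$ with parent $Q'$, let $a(Q)$ be the least power of two that is at least $\max\{\Omega(Q),a(Q')/2\}$. Since $\|u\|_Q\le2^{d+1}\|u\|_{Q'}$, we have

$$\tfrac12\le\frac{a(Q)}{a(Q')}\le2^{d+1},\qquad a(Q)^2\le4\Omega(Q)^2+\tfrac14a(Q')^2.\tag{16}$$

We choose $A_{i,Q}$ so that $\|G_i-A_{i,Q}\|_Q\le2a(Q)$. At level $0$, we use rational coefficients. At other levels, the best affine approximation lies within $(1+2^{d+3})a(Q)$ of $A_{i,Q'}$ in the norm $\|\cdot\|_Q$. That ball of affine maps has an $a(Q)$-net of bounded size, and we take its first suitable element. The ratio in (16) and the index in the net form the codeword. This proves i).

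Set $\alpha_i(Q)=2(4\Lambda_1+4)^da(Q)$. Averaging preserves affine maps, and the averaging cubes in ii) lie in $Q^+$. This proves ii).

Sum the second inequality of (16) along chains of cubes, integrate, and use (15). This gives iii) for $p=1$. For general $p$, expand the power and order the cubes by inclusion, which costs a factor $p!$. Then apply the case $p=1$ successively, starting with the innermost cube. ∎

### C. Proof of Lemma 3

We use Whitney's extension theorem [13, Ch. VI, Th. 4]. Suppose that a function $U$ and a vector field $V$ on a closed subset of $\mathbb R^d$ satisfy $|U|,\|V\|\le\eta$ and

$$\|V(y)-V(x)\|\le\eta\|y-x\|,\qquad|U(y)-U(x)-\langle V(x),y-x\rangle|\le\eta\|y-x\|^2.$$

Then some $u:\mathbb R^d\to\mathbb R$ has $u=U$ and $\nabla u=V$ on that set, with $|u|$, $\|\nabla u\|$, and $\operatorname{Lip}(\nabla u)$ at most $C(d)\eta$. The extension is given by an explicit linear formula depending only on the set.

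For $z_0=0$ and arbitrary $z_2,z_4,\dots\in\mathcal Z$, generate the odd pointers from the tables of $\mathsf A$. Put $q=\sum_{k\text{ even}}\delta^kz_k$, and let $q_{>k}$ be the part of this sum with indices above $k$. Define

$$V(q)=\sum_{k\text{ odd}}\delta^kz_k,\qquad U(q)=\sum_{k\text{ odd}}\big[\delta^{2k-1}\phi_k(z_{k-1})+\delta^k\langle z_k,q_{>k}\rangle\big].$$

Suppose two sequences first differ at the even index $j$, and put $s=\|z_j'-z_j\|\ge h$. Their tails have norm at most $2L\delta^{j+2}\le h\delta^j/4$. Hence

$$\tfrac12\delta^js\le\|q'-q\|\le\tfrac32\delta^js.\tag{17}$$

In particular, $U$ and $V$ are well defined on a compact set.

In $U(q')-U(q)-\langle V(q),q'-q\rangle$, the terms with $k<j$ cancel. The term $k=j+1$ equals

$$\delta^{2j+1}\big[\phi_k(z_j')-\phi_k(z_j)-\langle z_k,z_j'-z_j\rangle\big]+\delta^{j+1}\langle z_k'-z_k,q'_{>k}\rangle.$$

By (8), its absolute value is at most $2H\delta^{2j+1}s^2$. The later terms contribute at most $C(L^2\delta^{2j+5}+L\delta^{2j+3}s)\le C\delta^{2j+1}s^2$. Similarly, $\|V(q')-V(q)\|\le2H\delta^{j+1}s$. Finally, $|U|,\|V\|\le C\delta L^2\le C\delta H$.

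Whitney's theorem thus applies with $\eta=Cc_0$. For small $c_0$, it gives $u_{\mathsf A}$ with a $\frac15$-Lipschitz gradient. Exchanging the parities gives $u_{\mathsf B}$. For the actual pointers, the odd sum $p$ and the even sum $q$ satisfy

$$\nabla u_{\mathsf A}(q)=p,\qquad\nabla u_{\mathsf B}(p)=q.$$

Let $\Psi_{\mathsf A}$ be the convex conjugate of $\frac12\|\cdot\|^2+u_{\mathsf A}$, and put $g_{\mathsf A}=2\Psi_{\mathsf A}-\frac12\|\cdot\|^2$. Define $g_{\mathsf B}$ likewise. Both functions are $\frac23$-strongly convex with $\frac32$-Lipschitz gradients. At $x^*=p+q$, we have $\nabla\Psi_{\mathsf A}=q$ and $\nabla\Psi_{\mathsf B}=p$. Hence $x^*$ minimizes $g_{\mathsf A}+g_{\mathsf B}$.

Give every other agent $g_i=\|\cdot\|^2/(12N)$, and subtract the sum of these functions from $g_{\mathsf A}$. It remains $\frac12$-strongly convex. On $\mathbb R^d\times\mathbb R^{n-d}$, put

$$f_i(x,x')=g_i(x)+\tfrac12\operatorname{dist}(x',[-1,1]^{n-d})^2.$$

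Lemma 1 ii) places this problem in $\mathcal F(d,\chi_0)$. Properties i) and iii) follow from the construction.

Given the first $d$ coordinates $\hat x$ of an estimate, $\mathsf A$ predicts the lexicographically first even sequence whose sum is nearest to $\nabla\Psi_{\mathsf A}(\hat x)$. That sum is within $\frac52\|\hat x-x^*\|$ of $q$. Now (17) gives ii). The argument for $\mathsf B$ is the same. ∎

### D. Proof of Lemma 4

*Step 1: Construction.* Put $\sigma=K^{-1/d}$. Fix a smooth function $\psi$ that equals $1$ on $[-1,1]^d$ and is supported in $[-2,2]^d$. A *layer* is the random field $\Phi=\sum_{l=0}^t\Phi_l$, where

$$\Phi_l(x)=2^{-l}\sum_{v\in\sigma2^{-l}\mathbb Z^d}\langle\xi_{l,v},x-v\rangle\,\psi\big(2^l(x-v)/\sigma\big).$$

The $\xi_{l,v}$ are independent and uniform on $[-\frac12,\frac12]^d$. Derivatives of $\Phi_l$ of order $j\le3$ are bounded by $C\sigma^{1-j}2^{l(j-2)}$.

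Use Taylor's formula at the levels with $\sigma2^{-l}\ge\|x-z\|$, and the gradient bound at the others. This gives

$$\|\nabla\Phi(x)-\nabla\Phi(z)\|\le\Big(\max_{j\le t}\Big\|\sum_{l\le j}\nabla^2\Phi_l(z)\Big\|+\frac C\sigma\Big)\|x-z\|.$$

The Hessians in this sum are independent, centered, and bounded by $C/\sigma$. Call $z$ *regular* if the left side is at most $C_5\sqrt t\,\|x-z\|/\sigma$ for all $x$. By Kolmogorov's maximal inequality, a suitable $C_5$ makes each $z$ irregular with probability at most $4^{-d}$.

We now make a truncation of Calderón–Zygmund type. Apply Whitney's theorem to the values and gradients of $y\mapsto\Phi(\sigma y)/\sigma$ at the rescaled regular points of $\mathcal Z$. The required bound on values follows by integrating the gradient bound. Scaling back gives a function $\widetilde\Phi$ whose gradient agrees with $\nabla\Phi$ at those points, and

$$|\widetilde\Phi|,\ \|\nabla\widetilde\Phi\|\le C\sqrt t,\qquad\operatorname{Lip}(\nabla\widetilde\Phi)\le C\sqrt t/\sigma.$$

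If there is no regular point, take $\widetilde\Phi=0$.

With independent layers $\Phi^0,\Phi^1,\dots$, put $\phi=\sum_{r\ge0}2^{-r}\widetilde\Phi^r$. Let $\Theta(z)$ be $\nabla\phi(z)$ rounded to $h\mathbb Z^d$. The preceding constants do not depend on $\mathcal Z$, so this is a table with $L=C\sqrt t$ and $H=C\sqrt t/\sigma$. For large $K$, we have $H\ge L^2$ and

$$h=8L\delta^2\le C\sigma^2\le\sigma2^{-t}.$$

We couple the message $M$ with the layers through the table.

*Step 2: One untruncated layer.* Fix $r$ and a vector $w$. Let $\zeta$ be $w+2^{-r}\nabla\Phi(z)$ rounded to the lattice.

Write $\xi_l$ for all coefficients of level $l$. Let $\xi_l(z)$ be the block of $5^d$ coefficients centered at the level-$l$ grid point nearest to $z$. Only these blocks affect $\zeta$. Put

$$I_l(z)=I(\xi_l(z);M\mid\xi_0,\dots,\xi_{l-1}),\qquad Y^\circ(z)=\sum_{l=0}^t2^{dl}I_l(z).$$

Each block serves at most $(2\sigma2^{-l}/h)^d$ points $z$. The blocks of one level split into $5^d$ classes of disjoint blocks. Independence and the chain rule give

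$$\|Y^\circ\|_1\le\frac{10^d}{K}\sum_lI(\xi_l;M\mid\xi_0,\dots,\xi_{l-1})\le\frac{10^d\beta}{K}.\tag{18}$$

For $-1\le l\le t$, recompute $\zeta$ after resampling all levels above $l$, without changing $M$. Let $p^l(a,y)$ be the joint density of $M$ and this new value. Thus $p^t$ is the original joint density.

By Pinsker's inequality, resampling $\xi_l(z)$ changes the law of $(M,\xi_0,\dots,\xi_{l-1},\xi_l(z))$ by an $L^1$ distance

$$\Delta_l\le\min\big\{2,\sqrt{2^{1-dl}Y^\circ(z)}\big\}.$$

For $l<t$, the fresh coefficient of level $l+1$ nearest to $z$ enters the unrounded value additively, with weight $2^{-r-l-1}$. Given $M$ and the levels up to $l$, the new value therefore has density at most $2^{d(r+l+1)}$. The $4/3$-norm of that density is at most $2^{d(r+l+1)/4}$.

Telescoping from $p^{-1}$ and using Minkowski's inequality, we obtain

$$\sum_a\|p^{t-1}(a,\cdot)\|_{4/3}\le2^{dr/4}\Big(1+\sum_{l=0}^{t-1}2^{d(l+1)/4}\Delta_l\Big)\le C2^{dr/4}\big(1+Y^\circ(z)^{1/4}\big).\tag{19}$$

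For the last inequality, split the sum at $2^{dl}=Y^\circ(z)$; both parts are geometric. In addition,

$$\sum_a\|(p^t-p^{t-1})(a,\cdot)\|_1\le\Delta_t\le2\big(2^{-dt}Y^\circ(z)\big)^{1/4}\le2R^{-1/2}Y^\circ(z)^{1/4}.\tag{20}$$

*Step 3: Combining the layers.* Let $\mathcal E_r$ be the event that $z$ is irregular in layers $0,\dots,r-1$. Then $\Pr(\mathcal E_r)\le4^{-dr}$.

If $r$ is the first layer in which $z$ is regular, then $\Theta(z)$ equals the variable $\zeta$ of Step 2, with $w$ determined by the other layers. Apply Step 2 conditionally on those layers, and mark the resulting quantities with the index $r$. Dropping the requirement that layer $r$ be regular gives

$$p_z\le\sum_r\mathbb E\big[\mathbf 1_{\mathcal E_r}p_r^{t-1}\big]+\sum_r\mathbb E\big[\mathbf 1_{\mathcal E_r}|p_r^t-p_r^{t-1}|\big].$$

Take these two sums as $p_z'$ and $p_z''$. By Hölder's inequality,

$$2^{dr/4}\,\mathbb E\big[\mathbf 1_{\mathcal E_r}Y_r^\circ(z)^{1/4}\big]\le2^{-r}\big(\mathbb EY_r^\circ(z)\big)^{1/4}.$$

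Put $Y=\sum_r2^{-r-1}\mathbb EY_r^\circ$. The lemma follows from (18)–(20) and Jensen's inequality. ∎

### E. Proof of Theorem 2 ii)

Take $L=1$, $H=2/h$, and $\phi=0$. Then every map $\Theta$ satisfies (8), and Lemma 3 applies for small $h$. Choose $h\asymp\beta^{-1/d}$ so that

$$3\beta+21+\ln|\mathcal Z|\le e^{-10}|\mathcal Z|.$$

Regard $z_k$ as the *label* of the word $(z_0,\dots,z_{k-1})$. Each agent's input is then a point of a compact product space of labels.

For $k=1,2,\dots$, we construct one input law for each agent, with nested compact supports. All pairs of inputs in these supports produce the same blocks and pointers of index below $k$.

The *deficit* of a law is the relative entropy, with respect to the uniform law, of its labels on words extending $(z_0,\dots,z_{k-1})$. We keep the deficit at most $4$ for the owner of $z_k$, and at most $2\beta+20$ for the other agent. Uniform laws serve for $k=1$.

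Condition the other agent's law on its block $k$ and on its prediction of $z_k$ at instant $(k-1)D$. For some values, its deficit is at most $3\beta+20+\ln|\mathcal Z|$. Call $z$ *bad* if it equals the prediction, or if that agent's labels on words extending $(z_0,\dots,z_{k-1},z)$ have relative entropy above $1$. By superadditivity, at most a fraction $e^{-10}$ of the values are bad.

Under the owner's law, $z_k$ is therefore bad with probability at most $(4+\ln2)/10<1/2$. By the chain rule, conditioning on some value that is not bad leaves relative entropy at most $8$ on the owner's remaining labels. Fix that value. Then fix a value of the owner's block $k$ that leaves at most $8+\beta$.

Finally, restrict each law to a compact set of probability at least $1/2$, contained in its old support and in the events just imposed. This changes a relative entropy bound $a$ to at most $2(a+\ln2)$. The required bounds now hold for $k+1$, with the roles exchanged.

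The nested supports have a common pair of inputs. On that problem, one agent predicts $z_k$ incorrectly at instant $(k-1)D$, for every $k$. By Lemma 3, its error is at least $h\delta^k/5$. Hence $\Gamma^D\le1/\delta\le Cb^{1/d}$. ∎
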